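\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,stmaryrd,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\sub}{\mathscr{S}}
\newcommand{\spec}{\mathfrak{S}}
\newcommand{\Zaug}{\mathcal{Z}^{\mathrm{aug}}}
\newcommand{\Zsgn}{\mathcal{Z}^{\pm}}
\newcommand{\ii}[2]{\llbracket #1,#2\rrbracket}

\begin{document}
\title{A Short Soundness Proof for Hierarchical Signal Temporal Logic
Control, with a Correction for Negated Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pirastehzad and Besselink proposed a mixed-integer linear program (MILP)
for enforcing signal temporal logic formulas on continuous-time linear
systems. The formulas have linear predicates and finite time bounds that
are multiples of the sampling time. Their main theorem states that every
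feasible point gives an admissible input that enforces the formula. We show
that this is false for some formulas with negation, and we give a short,
self-contained proof of a corrected statement. The theorem holds unchanged
if every predicate lies under an even number of negations. It holds for the
full syntax once one family of linear inequalities is added for the
remaining predicates. The proof reads the binary variables of the MILP as
step functions of time. These obey the continuous-time semantic rules
exactly, so monotonicity reduces the theorem to the predicates, where it is
the convex hull property of Bernstein polynomials.
\end{abstract}

\section{Introduction}
Signal temporal logic (STL) \cite{MN} expresses requirements such as
reaching one region before a deadline while avoiding another. For a
discrete-time linear system, such a requirement can be enforced by solving a
mixed-integer linear program (MILP) \cite{Raman}. In continuous time, one
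must also account for the motion between samples.

Pirastehzad and Besselink \cite{PB} address this in three steps:
\emph{discretization} of the formula and the system, \emph{planning} by an
MILP, and \emph{execution} of a piecewise polynomial input. They consider
bounded-time formulas with linear predicates and with time bounds on the
sampling grid, and so do we throughout. Their main result
\cite[Theorem~5]{PB} asserts that the scheme is sound: any feasible point of
the MILP yields an admissible input that enforces the formula.

Our aim is a short proof of this result. It cannot be proved exactly as
printed, because it fails for some formulas with negation. We prove it
unchanged when every predicate lies under an even number of negations, and
for all formulas after supplying a missing constraint.

\subsection{Related Works}
The proof in \cite{PB} imports two results: a characterization of
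interpolating trajectories from the theory of system interpolation
\cite[Proposition~1 and Theorem~1]{PB}, and the correctness of the
discrete-time encoding \cite[Proposition~2]{PB}. It then bounds inputs and
predicates by Bernstein coefficients, and transfers satisfaction from
discrete to continuous time one operator after another. The induction
hypothesis is a one-way implication. Negation does not preserve it, and this
is where the argument breaks down.

Sound continuous-time encodings are also known for piecewise linear paths
\cite{Sun,Sato} and for B\'ezier splines \cite{Yuan,WD}. Sun \emph{et al.}
\cite{Sun} use negation normal form and verify, for each operator, that a
Boolean variable certifies satisfaction on a whole segment. Williams and
Deshmukh \cite{WD} extend that encoding to splines. Both allow segments of
variable duration, which our argument does not cover. Both also constrain
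negated predicates on whole segments, and our correction is this same
device. One-sided predicate constraints are likewise known, see, \emph{e.g.,}
\cite{KL}.

The relation between sampled and continuous semantics is studied in
\cite{FR}. Closest to our argument is \cite[Theorem~3.6]{Roop}, which uses
the map $t\mapsto\lfloor t/\tau\rfloor$ to identify the two semantics for
signals that are constant between samples. Lemma~\ref{LemStep} is a
finite-horizon form of that idea, applied to the binary variables instead of
the state. Conservative piecewise constant truth values appear in
\cite{Sato}. Our other tools are classical: the convex hull property of the
Bernstein basis \cite{CS}, used as in \cite{PB}, and the monotonicity of a
formula in its positively occurring atoms. We prove each fact that we use.

\subsection{Contributions}
First, we simplify the proof. A count of the zeros of a polynomial replaces
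the theory of system interpolation. One change of variables handles all
temporal operators, together with the truncation at the end of the horizon.
The discrete-time semantics, the correctness of its encoding, and negation
normal form are not needed.

Second, we correct the statement. Theorem~\ref{ThMain} establishes soundness
for the full syntax when each predicate is constrained according to its
sign. It does not assume that the system interpolates its discrete-time
model. Corollary~\ref{CorPB} gives the consequences for the MILP of
\cite{PB}, and Proposition~\ref{PropCounter} shows that the correction cannot
be omitted in general.

Sections~\ref{SecProblem}--\ref{SecPlan} set up the problem and the MILP and
contain three brief lemmas. Section~\ref{SecExec} proves the theorem,
Section~\ref{SecEx} gives two examples, and Section~\ref{SecConc} concludes.

\subsection{Notation}
We write $\ii{a}{b}$ for the set of integers from $a$ to $b$. Inequalities
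between functions are pointwise. Polynomials may be vector-valued.

\section{Problem Statement}\label{SecProblem}
\subsection{Signal Temporal Logic Specifications}
Fix a sampling time $\tau>0$. A predicate $\mu$ is a condition $g_\mu(x)>0$,
where $g_\mu(x)=\gamma^\top x+\beta$. Formulas are generated by
\[
\sub ::= \mathrm{True}\mid\mu\mid\neg\sub\mid\sub^1\wedge\sub^2\mid
\operatorname{G}_I\sub\mid\sub^1\operatorname{U}_I\sub^2,
\]
where $I=[a\tau,b\tau]$ with integers $0\le a\le b$. We use the abbreviations
$\sub^1\vee\sub^2=\neg(\neg\sub^1\wedge\neg\sub^2)$ and
$\operatorname{F}_I\sub=\mathrm{True}\operatorname{U}_I\sub$.

Fix a formula $\spec$. A \emph{subformula} is a node of its syntax tree, so
repeated occurrences of a predicate are treated separately. A subformula is
\emph{positive} if it lies under an even number of negations, and
\emph{negative} otherwise.

A \emph{valuation} is a family of functions $w_\sub:[0,\infty)\to\{0,1\}$,
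one for each subformula, such that
\begin{equation}\label{Rules}
\begin{gathered}
w_{\mathrm{True}}=1,\qquad w_{\neg\sub}=1-w_\sub,\qquad
w_{\sub^1\wedge\sub^2}=\min\{w_{\sub^1},w_{\sub^2}\},\\
w_{\operatorname{G}_I\sub}(t)=\min_{t'\in t+I}w_\sub(t'),\qquad
w_{\sub^1\operatorname{U}_I\sub^2}(t)=\max_{t'\in t+I}
\min\Big\{w_{\sub^2}(t'),\min_{t''\in[t,t']}w_{\sub^1}(t'')\Big\}.
\end{gathered}
\end{equation}
The \emph{truth valuation} of a signal $s:[0,\infty)\to\mathbb{R}^n$ is the
valuation $\chi$ for which $\chi_\mu(t)=1$ exactly when $g_\mu(s(t))>0$. We
write $s\models\spec$ if $\chi_\spec(0)=1$. This is the semantics of
\cite{PB}, with quantifiers written as minima and maxima.

The \emph{horizon} of $\spec$ is $H\tau$, where $H$ is the largest sum of the
upper bounds $b$ along a branch of the tree. By \eqref{Rules},
$\chi_\spec(0)$ depends only on the values of $s$ on $[0,H\tau]$. A signal
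given on this interval may therefore be extended in any way. We assume
$H\ge1$, since otherwise there is nothing to control.

\subsection{Continuous-time Control}
Consider the system
\begin{equation}\label{Sys}
\bm\Sigma_c:\quad \dot x_c=A_cx_c+B_cu_c,\qquad x_c(0)=x_0\in\mathbb{R}^n,
\end{equation}
and a convex polyhedron $\mathcal U\subset\mathbb{R}^m$. The \emph{control
problem} asks for an input $u_c:[0,H\tau]\to\mathcal U$ whose state trajectory
satisfies $x_c\models\spec$.

\section{Discretization}\label{SecDisc}
\subsection{Formula Discretization}
For $I=[a\tau,b\tau]$, let $J_I(i)=\ii{\min\{i+a,H\}}{\min\{i+b,H\}}$. The
encoding of \cite{Raman}, as used in \cite[Section~IV-B]{PB}, has a binary
variable $z_\sub^i$ for each subformula and each $i\in\ii{0}{H}$, subject to
\begin{equation}\label{Logic}
\begin{gathered}
z^i_{\mathrm{True}}=1,\qquad z^i_{\neg\sub}=1-z^i_\sub,\qquad
z^i_{\sub^1\wedge\sub^2}=\min\{z^i_{\sub^1},z^i_{\sub^2}\},\\
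z^i_{\operatorname{G}_I\sub}=\min_{l\in J_I(i)}z^l_\sub,\qquad
z^i_{\sub^1\operatorname{U}_I\sub^2}=\max_{l\in J_I(i)}
\min\Big\{z^l_{\sub^2},\min_{l'\in\ii{i}{l}}z^{l'}_{\sub^1}\Big\}.
\end{gathered}
\end{equation}
These are mixed-integer linear constraints: for binary variables,
$y=\min_k y_k$ means that $y\le y_k$ for all $k$ and $1-y\le\sum_k(1-y_k)$,
and maxima are dual.

We now read these variables as step functions of continuous time.

\begin{lemma}\label{LemStep}
Let $q(t)=\min\{\lfloor t/\tau\rfloor,H\}$. If $z$ satisfies \eqref{Logic},
then the functions $\zeta_\sub(t)=z_\sub^{q(t)}$ form a valuation.
\end{lemma}
\begin{IEEEproof}
The map $q$ is nondecreasing and has only unit jumps. Also,
$q(t+a\tau)=\min\{q(t)+a,H\}$ for every integer $a\ge0$. Hence, for
$0\le t\le t'$,
\[
q([t,t'])=\ii{q(t)}{q(t')},\qquad q(t+I)=J_I(q(t)).
\]
The minimum or maximum of a function $f\circ q$ over a set is that of $f$
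over the image of the set. So the substitution $i=q(t)$, $l=q(t')$,
$l'=q(t'')$ turns the rules \eqref{Rules} for $\zeta$ into \eqref{Logic}.
\end{IEEEproof}

\subsection{System Discretization}
Fix a degree $N\ge1$, nodes $0=t_0<t_1<\dots<t_N\le\tau$, and a model
\[
\bm\Sigma_d:\quad x_d(i+1)=A_dx_d(i)+B_du_d(i),\qquad x_d(0)=x_0.
\]
In \cite{PB}, the nodes are the zeros of a sum of two shifted Legendre
polynomials. It is also assumed there that $\bm\Sigma_c$ is an \emph{$N$-th
order interpolator} of $\bm\Sigma_d$. This means that each finite input-state
trajectory of $\bm\Sigma_d$ consists of the samples of one of $\bm\Sigma_c$
that is polynomial of degree at most $N$ on every interval
$[i\tau,(i+1)\tau]$. Our proof needs neither assumption.

Let $\phi_0,\dots,\phi_N$ be the Lagrange polynomials of the nodes. For
$i\in\ii{0}{H-1}$, introduce unknown vectors $X^i_j\in\mathbb{R}^n$ and
$U^i_j\in\mathbb{R}^m$, and set
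\[
p^i(t)=\phi_0(t)x_d(i)+\sum_{j=1}^N\phi_j(t)X^i_j,\qquad
r^i(t)=\phi_0(t)u_d(i)+\sum_{j=1}^N\phi_j(t)U^i_j.
\]
Thus $p^i(0)=x_d(i)$ and $r^i(0)=u_d(i)$. We impose the linear equations
\begin{subequations}\label{Dyn}
\begin{gather}
\dot p^i(t_j)=A_cp^i(t_j)+B_cr^i(t_j),\qquad j\in\ii{0}{N},\label{Colloc}\\
p^i(\tau)=x_d(i+1),\qquad r^i(\tau)=u_d(i+1).\label{Glue}
\end{gather}
\end{subequations}
These are the four block rows of the equation for $(X^i,U^i)$ in
\cite[Section~III-B]{PB}. The first row there is \eqref{Colloc} for $j=0$,
the second is \eqref{Colloc} for $j\ge1$, and the last two are \eqref{Glue}.

\begin{lemma}\label{LemDyn}
If \eqref{Dyn} holds for all $i\in\ii{0}{H-1}$, then
\begin{equation}\label{Exec}
u_c(i\tau+t)=r^i(t),\qquad x_c(i\tau+t)=p^i(t),\qquad t\in[0,\tau],
\end{equation}
defines a continuous input on $[0,H\tau]$ and the corresponding solution of
\eqref{Sys}.
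\end{lemma}
\begin{IEEEproof}
The polynomial $\dot p^i-A_cp^i-B_cr^i$ has degree at most $N$ and vanishes
at $N+1$ nodes, so it is zero. The pieces join continuously by \eqref{Glue},
and $p^0(0)=x_0$.
\end{IEEEproof}

\section{Discretization-aware Planning}\label{SecPlan}
\subsection{Control Constraints}
Let $\mathfrak b(t)$ be the column of Bernstein polynomials
$\binom Nk(t/\tau)^k(1-t/\tau)^{N-k}$, $k\in\ii{0}{N}$, and let
$\mathfrak B=[\,\mathfrak b(t_0)\ \cdots\ \mathfrak b(t_N)\,]$.

\begin{lemma}\label{LemHull}
The matrix $\mathfrak B$ is invertible. If $p$ is a polynomial of degree at
most $N$ and $t\in[0,\tau]$, then $p(t)$ is a convex combination of the
columns of $[\,p(t_0)\ \cdots\ p(t_N)\,]\mathfrak B^{-1}$.
\end{lemma}
\begin{IEEEproof}
The entries of $\mathfrak b$ vanish at $0$ to the distinct orders
$0,\dots,N$, so they form a basis. Write $p=C\mathfrak b$, so that
$[\,p(t_0)\ \cdots\ p(t_N)\,]=C\mathfrak B$. If $C\mathfrak B=0$, then $p$ has
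$N+1$ zeros and $C=0$. Hence $\mathfrak B$ is invertible, and the columns in
question are those of $C$. On $[0,\tau]$, the entries of $\mathfrak b$ are
nonnegative and sum to $1$ by the binomial theorem.
\end{IEEEproof}

These columns are the \emph{control points} of $p$. We denote those of $p^i$
by $c^i_0,\dots,c^i_N$ and those of $r^i$ by $v^i_0,\dots,v^i_N$. They are
affine in the unknowns. The input constraint of \cite{PB} is
\begin{equation}\label{Input}
v^i_k\in\mathcal U,\qquad i\in\ii{0}{H-1},\quad k\in\ii{0}{N}.
\end{equation}

\subsection{STL Constraints}
Fix constants $M^i,\varepsilon^i>0$. For a predicate $\mu$, consider the
lower bounds
\begin{subequations}\label{Low}
\begin{align}
g_\mu(x_d(i))&\ge M^i(z^i_\mu-1)+\varepsilon^i,&&i\in\ii{0}{H},\label{LowA}\\
g_\mu(c^i_k)&\ge M^i(z^i_\mu-1)+\varepsilon^i,&&i\in\ii{0}{H-1},\
k\in\ii{0}{N},\label{LowB}
\end{align}
\end{subequations}
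and the upper bounds
\begin{subequations}\label{Up}
\begin{align}
g_\mu(x_d(i))&\le M^iz^i_\mu-\varepsilon^i,&&i\in\ii{0}{H},\label{UpA}\\
g_\mu(c^i_k)&\le M^iz^i_\mu-\varepsilon^i,&&i\in\ii{0}{H-1},\
k\in\ii{0}{N}.\label{UpB}
\end{align}
\end{subequations}
In \cite{PB}, the left side of \eqref{LowB} is written as the $k$-th control
point of $g_\mu\circ p^i$. This is the same number, because $g_\mu$ is affine
and the entries of $\mathfrak b$ sum to $1$.

\subsection{MILP}
We consider two programs in the unknowns $(u_d,X,U,z)$. Both contain
\eqref{Logic}, \eqref{Dyn}, \eqref{Input}, and $z^0_\spec=1$. They differ
only at the predicates.
\begin{itemize}
\item The \emph{augmented} MILP $\Zaug$ of \cite[Section~IV-C]{PB} imposes
\eqref{LowA}, \eqref{LowB}, and \eqref{UpA} on every predicate. It does not
contain \eqref{UpB}.
\item The \emph{signed} MILP $\Zsgn$ imposes \eqref{Low} on the positive
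predicates and \eqref{Up} on the negative ones.
\end{itemize}
One may also read \cite{PB} as sharing variables between occurrences of a
predicate, or as imposing the interval constraints for $i=H$ as well. Either
reading only adds constraints to $\Zaug$, and our counterexample satisfies
them too.

\section{Continuous-time Execution}\label{SecExec}
It remains to compare the step functions of Lemma~\ref{LemStep} with the
truth values along the executed trajectory.

\begin{theorem}\label{ThMain}
Let $\spec$ be any formula of Section~\ref{SecProblem}, so that its
predicates are linear and its time bounds are multiples of $\tau$. Let
$A_d$, $B_d$, and $x_0$ be arbitrary. For every feasible point of $\Zsgn$,
the input $u_c$ in \eqref{Exec} takes values in $\mathcal U$, and the
resulting state trajectory of $\bm\Sigma_c$ satisfies $\spec$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{LemDyn}, the state trajectory is the function $x_c$ in
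\eqref{Exec}. By Lemma~\ref{LemHull} and \eqref{Input}, $u_c$ stays in the
convex set $\mathcal U$.

Extend $x_c$ by the constant $x_d(H)$ for $t\ge H\tau$, and let $\chi$ be its
truth valuation. Let $\zeta$ be the valuation of Lemma~\ref{LemStep}. We
claim that
\begin{equation}\label{Compare}
\chi_\sub\ge\zeta_\sub\ \text{ if $\sub$ is positive},\qquad
\chi_\sub\le\zeta_\sub\ \text{ if $\sub$ is negative}.
\end{equation}
Let $t\ge0$ and $i=q(t)$. The point $x_c(t)$ is a convex combination of
$c^i_0,\dots,c^i_N$ if $i<H$, and equals $x_d(H)$ if $i=H$. For a positive
predicate with $z^i_\mu=1$, \eqref{Low} therefore gives $g_\mu(x_c(t))>0$.
For a negative predicate with $z^i_\mu=0$, \eqref{Up} gives
$g_\mu(x_c(t))<0$. This proves \eqref{Compare} for predicates, and it is
trivial for $\mathrm{True}$.

Now $\chi$ and $\zeta$ obey the same rules \eqref{Rules}. Negation reverses
both the order and the sign. Every other rule is composed of minima and
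maxima, and preserves both. Hence \eqref{Compare} passes up the syntax tree.
The root is positive, so
$\chi_\spec(0)\ge\zeta_\spec(0)=z^0_\spec=1$.
\end{IEEEproof}

\begin{corollary}\label{CorPB}
In the setting of Theorem~\ref{ThMain}, take a feasible point of $\Zaug$. The
input in \eqref{Exec} solves the control problem in each of the following
cases:
\begin{enumerate}
\item every predicate of $\spec$ is positive;
\item $\spec$ is arbitrary, and the point also satisfies \eqref{UpB} for the
negative predicates.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In both cases the point satisfies all constraints of $\Zsgn$.
\end{IEEEproof}

The first case is \cite[Theorem~5]{PB} with its MILP unchanged. It covers
every formula built from predicates by arbitrary nesting of $\wedge$,
$\vee$, $\operatorname{G}$, $\operatorname{F}$, $\operatorname{U}$, and the
dual of $\operatorname{U}$. Since $\varepsilon^i>0$, the proof applies
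equally to non-strict predicates. The first case is therefore the whole
theorem if negations are understood to have been absorbed into the
predicates beforehand. The second case is the corrected theorem for the
syntax as printed.

\section{Numerical Examples}\label{SecEx}
Both examples use the scalar data
\begin{equation}\label{Data}
\dot x_c=u_c,\qquad x_d(i+1)=x_d(i)+u_d(i),\qquad \tau=1,\qquad N=3,\qquad
\mathcal U=[-3,3],
\end{equation}
with any nodes, any $\varepsilon^i\in(0,1]$, and any $M^i\ge4$. Here
$\bm\Sigma_c$ is a third order interpolator of $\bm\Sigma_d$. Indeed, given a
discrete trajectory, let $x_c$ be the piecewise cubic Hermite interpolant
with values $x_d(i)$ and slopes $u_d(i)$, and put $u_c=\dot x_c$. With the
nodes of \cite{PB}, all standing hypotheses of \cite[Theorem~5]{PB} thus hold
for formulas with integer time bounds. Note that the control points of an
affine polynomial $p$ are $p(0),p(\frac13),p(\frac23),p(1)$.

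\subsection{The Correction Cannot Be Omitted}
\begin{proposition}\label{PropCounter}
Take \eqref{Data} and $x_0=-1$. Let $\mu_1$ be $x>0$, let $\mu_2$ be
$x-1>0$, and let
\[
\spec=\big(\operatorname{G}_{[0,1]}\neg(\mu_1\wedge\neg\mu_2)\big)\wedge
\operatorname{F}_{[0,1]}\mu_2 .
\]
Then $\Zaug$ is feasible, but the control problem has no solution.
\end{proposition}
\begin{IEEEproof}
During $[0,1]$, the state must avoid the set $(0,1]$ and must at some time
exceed $1$. A continuous function that starts at $-1$ cannot do both.

For feasibility, note that $H=1$ and take $r^0=3$ and $p^0(t)=3t-1$. Then
$u_d=(3,3)$ and $x_d=(-1,2)$, and \eqref{Dyn} and \eqref{Input} hold. Give
every predicate the values $z^0_\mu=0$ and $z^1_\mu=1$. We have
$g_\mu(x_d(0))\in\{-1,-2\}$ and $g_\mu(x_d(1))\in\{1,2\}$, so \eqref{LowA}
and \eqref{UpA} hold. The control points of $p^0$ are $-1,0,1,2$, so
$g_\mu(c^0_k)\ge-2\ge-M^0+\varepsilon^0$, which is \eqref{LowB}. Define the
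other binary variables by \eqref{Logic}. The variable of
$\mu_1\wedge\neg\mu_2$ is $0$ at both instants and $z^1_{\mu_2}=1$, so
$z^0_\spec=1$.

If the interval constraints are also required for $i=1$, they are met by
$r^1=3$ and $p^1(t)=3t+2$, the latter having control points $2,3,4,5$.
\end{IEEEproof}

Hence even the existence assertion of \cite[Theorem~5]{PB} fails for the full
syntax. The point above violates \eqref{UpB} at the only negative predicate,
$\mu_1$.

\subsection{The Signed MILP Can Be Strictly Less Restrictive}
In $\Zaug$, a predicate that is true at one sample remains true at all later
ones. Indeed, $c^i_N=p^i(\tau)=x_d(i+1)$. So $z^i_\mu=1$ and \eqref{LowB}
give $g_\mu(x_d(i+1))>0$, and \eqref{UpA} forces $z^{i+1}_\mu=1$.
Consequently, $\Zaug$ is infeasible for
\[
\spec=(x>0)\wedge\operatorname{F}_{[0,2]}(-x>0).
\]
In contrast, $\Zsgn$ is feasible for \eqref{Data} with $x_0=3$. Take
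$u_c=-2$ and $x_c(t)=3-2t$, and let $(z^0_\mu,z^1_\mu,z^2_\mu)$ be $(1,0,0)$
for the first predicate and $(0,0,1)$ for the second. Then \eqref{Low} holds,
because $x_c\ge1$ on $[0,1]$, $x_c(2)=-1$, and $|x_c|\le3$ on $[0,2]$.
Moreover, \eqref{Logic} gives $z^0_\spec=1$. Theorem~\ref{ThMain} thus applies
to more instances than Corollary~\ref{CorPB}, even when all predicates are
positive.

\section{Conclusion}\label{SecConc}
When the time bounds lie on the sampling grid, the binary variables of the
standard STL encoding already form a continuous-time valuation. Soundness
then only requires comparing this valuation with the true one at the
predicates, in the direction given by their signs. The MILP of \cite{PB}
supplies the comparison for positive predicates, and adding \eqref{UpB}
supplies it for negative ones. Feasibility of the resulting program is
sufficient for solving the control problem; we do not claim that it is
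necessary.

\begin{thebibliography}{99}
\bibitem{MN} O.~Maler and D.~Nickovic, ``Monitoring temporal properties of
continuous signals,'' in \emph{Proc. FORMATS/FTRTFT}, 2004, pp.~152--166.
\bibitem{Raman} V.~Raman, A.~Donz\'e, M.~Maasoumy, R.~M. Murray,
A.~Sangiovanni-Vincentelli, and S.~A. Seshia, ``Model predictive control with
signal temporal logic specifications,'' in \emph{Proc. 53rd IEEE Conf.
Decision and Control}, 2014, pp.~81--87.
\bibitem{PB} A.~Pirastehzad and B.~Besselink, ``Hierarchical signal temporal
logic control of continuous-time systems,'' arXiv:2611.09283, 2026.
\bibitem{Sun} D.~Sun, J.~Chen, S.~Mitra, and C.~Fan, ``Multi-agent motion
planning from signal temporal logic specifications,'' \emph{IEEE Robotics and
Automation Letters}, vol.~7, no.~2, 2022; arXiv:2201.05247.
\bibitem{Sato} S.~Sato, J.~An, Z.~Zhang, and I.~Hasuo, ``Optimization-based
model checking and trace synthesis for complex STL specifications,''
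arXiv:2408.06983, 2024.
\bibitem{Yuan} Y.~Yuan, T.~Quartz, and J.~Liu, ``Signal temporal logic
planning with time-varying robustness,'' arXiv:2409.19131, 2024.
\bibitem{WD} S.~Williams and J.~Deshmukh, ``Robust spline-based planning for
signal temporal logic,'' arXiv:2612.00021, 2026.
\bibitem{KL} V.~Kurtz and H.~Lin, ``Mixed-integer programming for signal
temporal logic with fewer binary variables,'' \emph{IEEE Control Systems
Letters}, vol.~6, pp.~2635--2640, 2022.
\bibitem{FR} C.~A. Furia and M.~Rossi, ``A theory of sampling for
continuous-time metric temporal logic,'' \emph{ACM Trans. Computational
Logic}, vol.~12, no.~1, 2010; arXiv:0911.5642.
\bibitem{Roop} P.~Roop, S.~Chatterjee, A.~Malik, N.~Allen, and L.~Kenwright,
``Synchronous signal temporal logic for decidable verification of
cyber-physical systems,'' arXiv:2603.25531, 2026.
\bibitem{CS} G.~T. Cargo and O.~Shisha, ``The Bernstein form of a
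polynomial,'' \emph{J. Res. Nat. Bur. Standards}, vol.~70B, pp.~79--81, 1966.
\end{thebibliography}
\end{document}
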